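# Asymptotically Optimal Averaging of Nonlinear Learners under Two Moments and a Stability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu, Wang, Xie, Yu and Zhang (2023) prove that Mallows-type weights for machine learning forecasts are asymptotically optimal. They require candidates that are linear in the response, four error moments, and $M^2=o(\xi)$, where $M$ is the number of candidates and $\xi$ is the oracle risk. We remove linearity. For fixed-design regression with independent errors whose variances are unknown, unequal and bounded, we build a quadratic weight criterion from nested folds and prove an oracle inequality for arbitrary learners.

Suppose that refitting without a random fraction $q$ of the responses changes the oracle combination's predictions by at most $qD+B$ in total mean square. Then suitably tuned weights are asymptotically risk optimal when $M+\sqrt{MD}+B=o(\xi)$. In the worst case over learners this condition is necessary for every weight choice, and our excess risk is minimax up to a logarithm. A tuning-free version is loss optimal under a similar condition on the oracle loss, with logarithmic factors. We bound $D$ and $B$ for linear smoothers, convex-penalized least squares, support vector regression, and subsampled ensembles of any bounded learner.

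**Keywords:** machine learning, model averaging, asymptotic optimality, heteroskedasticity, stability

## 1 Introduction

A forecaster who is unsure which predictors matter can fit many specifications and average them. The usual justification for a choice of weights is asymptotic optimality: the estimated combination performs as well as the best infeasible one. Hansen (2007), Wan et al. (2010) and Zhang (2021) established this property for least squares candidates.

Motivated by sales forecasting, Qiu et al. (2023) extend it to learners with fitted values $P_my$, where $P_m$ does not depend on the response $y$. This covers least squares support vector regression (LSSVR). It excludes the LASSO, the elastic net, classical support vector regression (SVR) and random forests, all of which appear in their forecasting comparison.

In this paper we propose a criterion whose guarantee does not depend on the form of the learners. It adds to a cross-validation error a series of penalties on the disagreement between fits from successively finer folds. Throughout, the design is fixed and the errors are independent with bounded variances. Our results are as follows.

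1. An oracle inequality compares the estimated combination of the full-sample fits with every other combination, for arbitrary learners (Theorem 1).
2. Asymptotic optimality follows if the *oracle combination alone* is stable enough under refitting. Theorem 2 treats the risk, with tuning that depends on the problem. Theorem 3 treats the loss ratio without tuning, at a logarithmic cost.
3. The condition of Theorem 2 cannot be weakened in the worst case over learners, whatever the weight choice (Theorem 4).

For example, take subsampled forests with bounded predictions, greedy splits and expected subsample size $d\le T/2$, where $T$ is the sample size. They can be averaged with optimal risk when $M+\sqrt{Md}+d^2/T=o(\xi)$. For linear smoothers, two moments and $M=o(\xi)$ give risk optimality, provided the regression function is bounded, the variances are bounded below and the leverages are negligible.

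Our work is closest to the literature on aggregation without sample splitting. Bellec (2018) and Peng (2025, 2026) treat affine or least squares candidates. Peng (2026) obtains an excess loss of order $M$ under i.i.d. sub-Gaussian errors of known variance, which is sharper than our bound in that setting. For nonlinear candidates, Bellec and Zhang (2021) analyze Stein's unbiased risk estimate under Gaussian errors and a Lipschitz condition; see also Barnhard (2026). Our theorems need neither normality, known variances nor continuity.

The paper also draws on cross-validated averaging (Breiman, 1996; Hansen and Racine, 2012; Zhang and Liu, 2023). The super learner of van der Laan et al. (2007) allows arbitrary learners under i.i.d. sampling, but its finite-sample guarantee concerns learners trained on part of the sample. Combining validation with stability has been proposed by Lim and Yu (2016) and Cory-Wright and Gómez (2025). In image denoising, Batson and Royer (2019) use masked responses, and Xie et al. (2020) penalize the difference between masked and unmasked fits. What we add is the chain of penalties across nested folds, the resulting oracle inequality, and the lower bound.

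Section 2 reviews existing criteria and Section 3 introduces ours. Section 4 states the optimality results and Section 5 concludes. All proofs are in the Appendix.

## 2 Existing Techniques for Averaging

We observe $y=\mu+e\in\mathbb R^T$, with nonrandom regressors and mean $\mu$. A learner is a measurable map $f_m:\mathbb R^T\to\mathbb R^T$ with $\mathbb E\|f_m(y)\|^2<\infty$, for $m=1,\dots,M$. Let $\mathcal W$ be the unit simplex in $\mathbb R^M$, and write $f(w)=\sum_m w_mf_m(y)$. Define
$$L(w)=\|f(w)-\mu\|^2,\qquad R(w)=\mathbb EL(w),\qquad L^\circ=\min_{\mathcal W}L,\qquad \xi=\min_{\mathcal W}R=R(w^*).$$
All these objects may depend on $T$. We call weights $\hat w$ *loss optimal* if $L(\hat w)/L^\circ\to_p1$, and *risk optimal* if $\limsup\mathbb EL(\hat w)/\xi\le1$.

For $f_m(y)=P_my$, put $P(w)=\sum_mw_mP_m$. Under heteroskedasticity, Qiu et al. (2023) minimize
$$\|y-f(w)\|^2+2\sum_t\{y_t-f_t(w)\}^2P_{tt}(w).$$
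Their Theorem 2 gives loss optimality under bounded fourth moments, bounded $\|P_m\|$, diagonal entries of order $T^{-1/2}$, $M^2=o(\xi)$, and two trace conditions (their C.4 and C.6).

For nonlinear learners one might replace $P_{tt}$ by $\partial f_t/\partial y_t$, or use the jackknife. Both can fail. Let $\mu=0$ and let the errors be random signs. Take $f_1=0$, and let $f_2$ predict $y_t$ by $\prod_{s\ne t}y_s$. This prediction does not use $y_t$, so neither method penalizes it. With probability $1/2$ it reproduces the data and receives all the weight. The loss is then $T$, although $f_1$ has no loss.

## 3 Averaging Nonlinear Learners

### 3.1 Nested Folds and Stability

Draw independent uniform numbers $u_1,\dots,u_T$ on $[0,1)$, independently of $y$. At level $k\ge1$, sort the observations into $2^k$ folds according to the dyadic interval of length $q=2^{-k}$ that contains $u_t$. Each level refines the previous one, and empty folds are allowed.

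For a fold $S$, a *refit* $f_m^S\in\mathbb R^T$ is any measurable function of $S$, $q$ and the responses outside $S$. The cross-fitted vector $\tilde f_m^{(k)}$ agrees with $f_m^S$ on each level-$k$ fold $S$. Put
$$\tilde f^{(k)}(w)=\sum_mw_m\tilde f_m^{(k)},\qquad \Delta_k(w)=\|\tilde f^{(k)}(w)-f(w)\|^2.$$

A pair of nonnegative functions $D(w),B(w)$ of the data is a *stability profile* at $w$ if
$$\mathbb E\{\Delta_k(w)\mid y\}\le 2^{-k}D(w)+B(w)\quad\text{for all }k\ge1.\tag{1}$$
Here $B$ measures the dependence of a fitted value on its own response, and $D$ its dependence on the other responses. Since $\Delta_k$ is convex, profiles $(D_m,B_m)$ of the single learners give the profile $\sum_mw_m(D_m,B_m)$.

### 3.2 The Weight Choice Criterion

Fix a starting level $n\ge1$ and a depth $J\ge1$. Set $g_j(w)=\tilde f^{(n+j)}(w)$ for $0\le j<J$, and $g_J(w)=f(w)$. Our criterion is
$$C_{n,J}(w)=\|y-g_{J-1}(w)\|^2+\sum_{j=1}^J2^j\|g_j(w)-g_{j-1}(w)\|^2.\tag{2}$$
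Let $\hat w_{n,J}$ minimize it over $\mathcal W$. This is a convex quadratic program and needs no variance estimate.

Fine folds give fits close to the full-sample fit, but they leave more room to follow the noise. The penalties charge for that room one level at a time. Box 1 selects $n$ and $J$ by Lepski's (1990) method.

> **Box 1. Algorithm for Tuning-Free Averaging**
>
> 1. For $n\ge2$, let $\hat w_n=\hat w_{n,J_n}$ with $J_n=\lceil\log_2n\rceil$, and let $a_n=n^22^nM$.
> 2. Let $\hat n$ be the smallest $n\ge 2$ such that $\|f(\hat w_n)-f(\hat w_k)\|^2\le a_k$ for all $k>n$.
> 3. Combine the full-sample forecasts with the weights $\hat w_{\hat n}$.
>
> The inequality in Step 2 is automatic once $a_k\ge\max_{m,m'}\|f_m(y)-f_{m'}(y)\|^2$, so only finitely many levels are needed.

### 3.3 An Illustration with Four Types of Learners

Let $\omega_t=\mathbf 1\{t\notin S\}/(1-q)$. The *masked refit* applies a learner to the responses $(\omega_ty_t)_t$. This is the rescaling used in dropout (Srivastava et al., 2014).

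**Proposition 1.** *The following are stability profiles.*

*(a) Linear smoothers. For $f(y)=Py$ with the masked refit,*
$$D=4\sum_{s,t}P_{st}^2y_t^2,\qquad B=4\sum_tP_{tt}^2y_t^2.$$

*(b) Penalized least squares. Let $f(y)=X\hat\beta$, where $\hat\beta$ minimizes $\|y-X\beta\|^2+\lambda_0\|\beta\|^2+\Psi(\beta)$. Here $\lambda_0\ge0$ and the convex function $\Psi$ are fixed, and a minimizer is assumed to exist. Put $H=X(X^\top X+\lambda_0I)^+X^\top$. With the masked refit,*
$$D=4\sum_tH_{tt}y_t^2,\qquad B=4\sum_tH_{tt}^2y_t^2.$$

*(c) SVR. Let $f(y)$ be the fitted values of the minimizer of $\sum_tV(y_t-g(X_t))+\lambda\|g\|_{\mathcal H}^2$. Here $V$ is convex and 1-Lipschitz, $\lambda>0$ is fixed, and the reproducing kernel of $\mathcal H$ is bounded by one. If the refit weights the $t$-th loss by $\omega_t$, then*
$$D=T^2/\lambda^2,\qquad B=T/\lambda^2.$$

*(d) Subsampled ensembles. Take any base learner whose predictions lie in a fixed interval of length $b$. Let $f(y)$ be its expected prediction vector when each observation enters the training set independently with probability $\theta\le1/2$. If the refit samples from outside $S$ with probability $\theta/(1-q)$, then*
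$$D=2b^2\theta T,\qquad B=4b^2\theta^2T.$$

Part (a) includes LSSVR, and (b) includes the LASSO and the elastic net. Part (c) includes the $\varepsilon$-insensitive loss. In (d), the base learner may choose its splits and tuning parameters from its own subsample. The proofs of (c) and (d) are in the spirit of Bousquet and Elisseeff (2002) and Soloff et al. (2024), respectively.

## 4 Asymptotic Optimality

We first list the conditions. Limits are taken as $T\to\infty$.

**Condition 1.** The $e_t$ are independent, with mean zero and variances $\sigma_t^2\le\bar\sigma^2$ for a constant $\bar\sigma$.

**Condition 2.** Some profile at $w^*$ has $\mathbb ED(w^*)\le D_T$ and $\mathbb EB(w^*)\le B_T$, where
$$(M+\sqrt{MD_T}+B_T)/\xi\to0.$$

**Condition 3.** There are weights $w^\circ$, which may depend on $y$ and $\mu$ but not on the folds, and a profile at $w^\circ$, such that $L(w^\circ)/L^\circ\to_p1$ and
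$$\{M+\ell^2\sqrt{MD(w^\circ)}+\ell B(w^\circ)\}/L^\circ\to_p0,\qquad \ell=\log(3+L^\circ/M).$$

Condition 1 allows skewed, discrete and heavy-tailed errors, and $\bar\sigma$ need not be known. Conditions 2 and 3 each concern a single combination, so a candidate that receives no weight there may be arbitrarily unstable. Condition 3 is stated through $L^\circ$ because the loss of a nonlinear learner need not be close to its risk.

**Theorem 1.** *Assume Condition 1. For any learners, refits and $n,J\ge1$, there is a random variable $U\ge0$ with $\mathbb EU\le5\bar\sigma^2J2^nM$ such that*
$$L(\hat w_{n,J})\le\min_{w\in\mathcal W}\Big\{(1+3\cdot2^{-J})L(w)+11\sum_{j=0}^{J-1}2^j\Delta_{n+j}(w)\Big\}+U.\tag{3}$$

**Theorem 2.** *Assume Condition 1. Let $\mathbb ED(w^*)\le D_T$, $\mathbb EB(w^*)\le B_T$ and $\rho=M+\sqrt{MD_T}$, and suppose $\xi\ge\rho+B_T$. Take*
$$n=1+\lceil\log_2(\rho/M)\rceil,\qquad J=1+\big\lfloor\log_2\min\{\xi/\rho,\sqrt{\xi/B_T}\}\big\rfloor.$$
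*Then, for a constant $c$ depending only on $\bar\sigma$,*
$$\mathbb EL(\hat w_{n,J})\le\xi+c\big\{\rho\log(2\xi/\rho)+\sqrt{B_T\xi}\big\}.\tag{4}$$
*Under Condition 2 these weights are therefore risk optimal. They are also loss optimal if, in addition, $L(w^*)/L^\circ\to_p1$ and $\xi/L^\circ=O_p(1)$.*

The tuning in Theorem 2 involves $\xi$, $D_T$ and $B_T$. The weights of Box 1 involve no unknown quantity.

**Theorem 3.** *Assume Conditions 1 and 3. Then $L(\hat w_{\hat n})/L^\circ\to_p1$.*

The next result shows that each term in Condition 2 is needed.

**Theorem 4.** *Let $M\ge2$ and $D,B\ge0$. Let $r\ge M+\sqrt{MD}+B$ be an integer, and let $T\ge2r$. There are $M$ learners with refits, and a finite family of laws of $y$, with the following properties.*

*(i) Under each law, the errors are independent and centered, $|\mu_t|\le1$, $|e_t|\le3/2$ and $1\le\sigma_t^2\le5/4$. Moreover $L=R$ on $\mathcal W$, $r\le\xi\le5r/4$, and $(D,B)$ is a profile at $w^*$.*

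*(ii) For every weight choice $\hat w$, possibly randomized, some law in the family gives*
$$\Pr\big\{L(\hat w)-\xi\ge c_0(M+\sqrt{MD}+\sqrt{Br})\big\}\ge1/5,\tag{5}$$
*where $c_0>0$ is an absolute constant.*

In these examples $L(\hat w)\ge\xi$ surely, so (5) also bounds the excess risk from below. Thus (4) is minimax up to its logarithm. If $(M+\sqrt{MD}+B)/r$ does not tend to zero, no weight choice is risk optimal or loss optimal throughout the family. This is a worst case over learners, and we do not claim sharpness within each class of Proposition 1.

We now verify the conditions for those classes, using the refits of Proposition 1.

**Corollary 5.** *Assume Condition 1 and $\|\mu\|^2=O(T)$. Suppose that each candidate is of one of the following types:*

- *type (b), with $\max_tH_{tt}\le d/T$;*
- *type (c), with penalty parameter at least $\lambda$;*
- *type (d), with $\theta T\le d$ and $b$ at most a fixed constant.*

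*Put*
$$\kappa=M+\sqrt{Md}+d^2/T+\sqrt M\,T/\lambda+T/\lambda^2,$$
*omitting the last two terms if there is no SVR candidate. Then Condition 2 holds if $\kappa/\xi\to0$, and Condition 3 holds if $\ell^2\kappa/L^\circ\to_p0$.*

Without SVR candidates, and with $\xi\asymp d=o(T)$, the requirement $\kappa/\xi\to0$ is simply $M=o(\xi)$.

**Corollary 6.** *Assume Condition 1, $\max_t|\mu_t|=O(1)$, and that $\min_t\sigma_t^2$ is bounded away from zero. Let $f_m(y)=P_my$ for all $m$.*

*(a) Condition 2 holds if $M+\sum_tP_{tt}(w^*)^2=o(\xi)$.*

*(b) Condition 3 holds if $\max_t\mathbb Ee_t^4=O(1)$, $\max_m\|P_m\|=O(1)$, $\max_{m,t}|(P_m)_{tt}|=O(T^{-1/2})$ and $M^2=o(\xi)$.*

Part (b) gives the conclusion of Qiu et al. (2023) for the weights of Box 1, without their trace conditions. Part (a) gives risk optimality with two moments, no norm bound, and $M$ in place of $M^2$. Both parts assume a bounded regression function and variances bounded below, which their statements do not.

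## 5 Conclusion

Asymptotically optimal averaging does not require linear candidates. With independent errors of bounded variance, it is enough that the oracle combination is stable under refitting, and Condition 2 gives the amount of stability needed in the worst case.

Like the theorem we extend, our results concern in-sample loss with exogenous regressors, so lagged responses are not covered. We also leave open whether the logarithms in (4) and in Condition 3 can be removed.

# APPENDIX

## A Related Proofs

### A.1 Necessary Lemmas

The first lemma is a foldwise version of the projection bound used in linear aggregation (Tsybakov, 2003).

**Lemma 1.** *Assume Condition 1. Let $v_1,\dots,v_M$ be random vectors such that, given the partitions, their restrictions to each level-$k$ fold depend only on responses outside that fold. Then there is $Z\ge0$ with $\mathbb EZ^2\le\bar\sigma^22^kM$ such that $|e^\top v|\le Z\|v\|$ for every $v$ in their span.*

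*Proof.* For a fold $S$, let $\Pi_S$ project $\mathbb R^S$ onto the span of the $M$ restrictions. Put $Z^2=\sum_S\|\Pi_Se_S\|^2$. Then $|e^\top v|=|\sum_S(\Pi_Se_S)^\top v_S|\le Z\|v\|$.

Given the partitions and the responses outside $S$, the projection $\Pi_S$ is fixed and has rank at most $M$. The vector $e_S$ remains centered with covariance at most $\bar\sigma^2I$. Hence $\mathbb E\|\Pi_Se_S\|^2\le\bar\sigma^2M$, and we sum over the $2^k$ folds. ∎

**Lemma 2.** *Let $S$ contain each index independently with probability $q=2^{-k}$, and let $\mathbb E_S$ average over $S$ with $y$ fixed. For a learner $f$ with refit $f^S$,*
$$\mathbb E(\Delta_k\mid y)\le2\,\mathbb E_S\|f^S-f\|^2+2\sum_t\mathbb E_S\big(f_t^{S\cup\{t\}}-f_t^S\big)^2.\tag{A1}$$

*Proof.* The fold containing $t$ has the law of $S\cup\{t\}$. So the left side equals $\sum_t\mathbb E_S(f_t^{S\cup\{t\}}-f_t)^2$. Now add and subtract $f_t^S$. ∎

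The last lemma adapts the second-moment argument of Zhang (2021).

**Lemma 3.** *Under the assumptions of Corollary 6(b), $\sup_{\mathcal W}|L/R-1|\to_p0$.*

*Proof.* For $z\in\mathbb R^M$, let $b(z)=\sum_mz_m(P_m-I)\mu$ and $v(z)=b(z)+P(z)e$. Write $\mathbb E\|v(z)\|^2=z^\top\Sigma z$ with $\Sigma$ symmetric. Put $\Gamma=\Sigma+\xi I$, and let $z_1,\dots,z_M$ be the columns of $\Gamma^{-1/2}$. Below, $c$ denotes constants.

Since $\Gamma^{-1}\preceq I/\xi$, every $x\in\mathbb R^T$ satisfies
$$\sum_i\|P(z_i)^\top x\|^2\le\xi^{-1}\sum_m\|P_m^\top x\|^2\le cM\|x\|^2/\xi.\tag{A2}$$
Since $z_j^\top\Sigma z_j\le1$ and the variances are bounded below, $\|b(z_j)\|^2+\|P(z_j)\|_F^2\le c$.

Let $G_{ij}=v(z_i)^\top v(z_j)-\mathbb E\{v(z_i)^\top v(z_j)\}$. Bounded fourth moments give $\operatorname{var}(e^\top Ae)\le c\|A\|_F^2$ for every matrix $A$. Hence
$$\mathbb EG_{ij}^2\le c\big\{\|P(z_i)^\top b(z_j)\|^2+\|P(z_j)^\top b(z_i)\|^2+\|P(z_i)^\top P(z_j)\|_F^2\big\}.$$
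Summing and using (A2) gives $\mathbb E\|G\|_F^2\le cM^2/\xi\to0$. Finally, for $w\in\mathcal W$,
$$|L(w)-R(w)|\le\|G\|_F\,w^\top\Gamma w\le2\|G\|_FR(w).\qquad∎$$

### A.2 Proofs of Theorems

**Proof of Theorem 1.** Extend each $g_j$ linearly to $\mathbb R^M$. Put $\delta_0=g_0$ and $\delta_j=g_j-g_{j-1}$ for $j\ge1$. Define
$$Q(w)=\|g_{J-1}(w)-\mu\|^2+\sum_{j=1}^J2^j\|\delta_j(w)\|^2,$$
$$N(z)=\|g_{J-1}(z)\|^2+\sum_{j=1}^J2^j\|\delta_j(z)\|^2.$$
Then $C_{n,J}(w)=Q(w)-2e^\top\{g_{J-1}(w)-\mu\}+\|e\|^2$, and $N$ is its homogeneous quadratic part.

Write $\hat w=\hat w_{n,J}$, fix $w\in\mathcal W$, and put $z=\hat w-w$. The first-order condition on the convex set $\mathcal W$ gives $C_{n,J}(\hat w)+N(z)\le C_{n,J}(w)$. That is,
$$Q(\hat w)\le Q(w)+2e^\top g_{J-1}(z)-N(z).\tag{A3}$$

We bound the noise term level by level. Let $j<J$ and let $S$ be a fold of level $n+j$. On $S$, the vectors defining $g_j$ are computed without the responses in $S$. For $j\ge1$ the same holds for $g_{j-1}$, because the parent fold contains $S$. Lemma 1 therefore gives $|e^\top\delta_j(z)|\le Z_j\|\delta_j(z)\|$ for all $z$, with $\mathbb EZ_j^2\le\bar\sigma^22^{n+j}M$. Put
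$$Y=\sum_{j<J}2^{-j}Z_j^2,\qquad\text{so that}\qquad\mathbb EY\le\bar\sigma^2J2^nM.$$

We have $\delta_0=g_{J-1}-\sum_{j=1}^{J-1}\delta_j$ and $1+\sum_{j\ge1}2^{-j}=2$. The Cauchy–Schwarz inequality thus gives $\|\delta_0(z)\|^2\le2N(z)$, and so $\sum_{j<J}2^j\|\delta_j(z)\|^2\le3N(z)$. Applying it again,
$$2e^\top g_{J-1}(z)\le2\sum_{j<J}Z_j\|\delta_j(z)\|\le2\sqrt{3YN(z)}\le3Y+N(z).$$
By (A3), $Q(\hat w)\le Q(w)+3Y$ for all $w\in\mathcal W$ simultaneously.

It remains to compare $Q$ with $L$. Let $\epsilon=2^{-J}\le1/2$. Since $f(\hat w)-\mu=\{g_{J-1}(\hat w)-\mu\}+\delta_J(\hat w)$, Young's inequality gives $L(\hat w)\le(1+\epsilon)Q(\hat w)$.

In the other direction, we use
$$\|g_{J-1}(w)-\mu\|^2\le(1+\epsilon)L(w)+(1+2^J)\Delta_{n+J-1}(w).$$
Also $\|\delta_J\|^2=\Delta_{n+J-1}$, and $\|\delta_j\|^2\le2\Delta_{n+j}+2\Delta_{n+j-1}$ for $1\le j<J$. Collecting terms,
$$Q(w)\le(1+\epsilon)L(w)+7\sum_{j<J}2^j\Delta_{n+j}(w).$$
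As $(1+\epsilon)^2\le1+3\epsilon$, inequality (3) follows with $U=9Y/2$. ∎

**Proof of Theorem 2.** Put $w=w^*$ in (3). By (1), the last two terms have total expectation at most
$$11J2^{-n}D_T+11\cdot2^JB_T+5\bar\sigma^2J2^nM.\tag{A4}$$
The choice of $n$ gives $2^nM\le4\rho$ and $2^{-n}D_T\le\rho$. The choice of $J$ gives
$$J\le\log_2(2\xi/\rho),\qquad 2^JB_T\le2\sqrt{B_T\xi},\qquad 2^{-J}\xi\le\rho+\sqrt{B_T\xi}.$$
This proves (4).

Under Condition 2, the remainder in (4) and the quantity (A4) are both $o(\xi)$, and $J\to\infty$. Risk optimality follows. By Markov's inequality we also have $L(\hat w_{n,J})\le\{1+o(1)\}L(w^*)+o_p(\xi)$, which gives the last claim. ∎

**Proof of Theorem 3.** Write $D=D(w^\circ)$ and $B=B(w^\circ)$. We have $J_k\le k\le2^{J_k}\le2k$. Theorem 1 at $w^\circ$ therefore gives, for every $k\ge2$,
$$L(\hat w_k)\le(1+3/k)L(w^\circ)+W_k+U_k,$$
where $W_k,U_k\ge0$ satisfy
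$$\mathbb E(W_k\mid y)\le22k(2^{-k}D+B),\qquad \mathbb EU_k\le5\bar\sigma^2J_k2^kM.$$
The first of these bounds uses that $w^\circ$ does not depend on the folds.

Fix $\gamma\in(0,1)$, and let $\nu$ be the largest $k\ge2$ with $a_k\le\gamma L^\circ$. It is a function of $y$. Since $L^\circ/M\to_p\infty$, it exists with probability tending to one, and $\nu\to_p\infty$. Moreover $a_\nu\ge\gamma L^\circ/5$ and $\nu\le2\ell$. We claim that
$$\sup_{k\ge\nu}\{L(\hat w_k)-L^\circ\}/a_k\to_p0.\tag{A5}$$

There are three terms to control. First, uniformly in $k\ge\nu$,
$$\frac{(1+3/k)L(w^\circ)-L^\circ}{a_k}\le\frac5\gamma\Big\{\Big(1+\frac3\nu\Big)\frac{L(w^\circ)}{L^\circ}-1\Big\}\to_p0.$$

Second, for fixed $k_0$ we have $\mathbb E\sup_{k\ge k_0}U_k/a_k\le5\bar\sigma^2\sum_{k\ge k_0}J_k/k^2$. This bound is free of $T$ and vanishes as $k_0\to\infty$. Since $\nu\to_p\infty$, it follows that $\sup_{k\ge\nu}U_k/a_k\to_p0$.

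Third,
$$\sum_{k\ge\nu}\frac{\mathbb E(W_k\mid y)}{a_k}\le22\sum_{k\ge\nu}\Big(\frac D{k4^kM}+\frac B{k2^kM}\Big)\le44\Big(\frac{\nu^3MD}{a_\nu^2}+\frac{\nu B}{a_\nu}\Big).$$
The right side tends to zero in probability by Condition 3. The conditional Markov inequality completes the proof of (A5).

Let $\bar f$ be the projection of $\mu$ on the convex set $\{f(w):w\in\mathcal W\}$. Then $\|f(w)-\bar f\|^2\le L(w)-L^\circ$ for all $w\in\mathcal W$. By (A5), with probability tending to one, $\|f(\hat w_k)-\bar f\|^2\le a_k/4$ for all $k\ge\nu$.

On this event $\nu$ passes the test in Box 1. Hence $\hat n\le\nu$ and $\|f(\hat w_{\hat n})-f(\hat w_\nu)\|^2\le a_\nu$. Consequently
$$\sqrt{L(\hat w_{\hat n})}\le\sqrt{L^\circ}+\tfrac32\sqrt{a_\nu}\le\big(1+\tfrac32\sqrt\gamma\big)\sqrt{L^\circ}.$$
Since $\gamma$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 4.** We give two constructions and use the one with the larger bound. In each we put a prior on finitely many laws. A lower bound on a probability under the prior then holds under at least one of them.

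Both constructions use independent random signs $\eta_t'$ and three kinds of coordinates.

- On $r$ *anchor* coordinates, $\mu_t=1$ and $e_t=\eta'_t$.
- On at most $r$ *active* coordinates, $y_t=\eta_t/2+\eta_t'$ with $\eta_t=\pm1$. In the *noise* state the $\eta_t$ are further independent random signs, so $\mu_t=0$. In the *signal* state they are fixed, so $\mu_t=\eta_t/2$.
- On the remaining coordinates, $y_t=\eta_t'$ and all fits and refits are zero.

On an active coordinate $\eta_t=-\sin(\pi y_t)$, so learners can use $\eta_t$. The stated bounds on means, errors and variances hold in both states.

*The terms $M+\sqrt{MD}$.* This construction uses the parity device familiar from hat-guessing puzzles. Put $A=M-1$ and $p=1+\lfloor\sqrt{D/A}\rfloor$. Take $A$ blocks of $p$ active coordinates, which is possible because $Ap\le r$. Each block is either in the noise state, or in a signal state whose signs have product one.

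For $t$ in block $m$, learner $m$ predicts $A/2$ times the product of the other signs of that block, an empty product being one. It predicts zero elsewhere. Learner $M$ is identically zero. A refit keeps the prediction at $t\in S$ if no other member of its block lies in $S$, and is zero otherwise.

Let $s_m=1$ if block $m$ is in a signal state and $s_m=0$ if not. Then
$$L(w)=R(w)=r+\frac p4\sum_{m=1}^A(Aw_m-s_m)^2.$$
So $w_m^*=s_m/A$ for $m\le A$, and $\xi=r$. A coordinate shares its level-$k$ fold with another member of its block with probability at most $(p-1)2^{-k}$. Hence
$$\mathbb E\{\Delta_k(w^*)\mid y\}\le2^{-k}Ap(p-1)/4\le2^{-k}D,$$
and (i) holds.

Under the prior, let each block independently be in a signal state with probability $1/3$, with a uniformly chosen admissible pattern. The observed signs of a block then have product one with probability $2/3$. In that case the two states have equal posterior probability, because $\frac232^{-p}=\frac132^{-(p-1)}$.

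The two possible mean vectors of such a block are $\sqrt p/2$ apart. So any fit has squared error at least $p/16$ on the block with posterior probability at least $1/2$. The blocks are independent under the posterior. The number of blocks with such an error therefore stochastically dominates a $\mathrm{Binomial}(A,1/3)$ variable.

By Markov's inequality applied to its complement, that variable is at least $A/6$ with probability at least $1/5$. Thus, with probability at least $1/5$,
$$L(\hat w)-\xi\ge Ap/96\ge(M+\sqrt{MD})/384.$$

*The term $\sqrt{Br}$.* Take $r$ active coordinates, all in the same state, and put $\alpha=\sqrt{B/r}/9\le1/9$. Learner 1 predicts $\alpha\eta_t$ on active coordinates and $-\alpha/4$ on anchors. Its refit is zero on active coordinates and unchanged on anchors. All other learners are zero. Then $\Delta_k(w)\le\alpha^2r\le B$ for all $w$ and $k$.

With $x=\alpha w_1\in[0,\alpha]$,
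$$\frac{L(w)}r=\frac{R(w)}r=\begin{cases}x^2+(1+x/4)^2&\text{in the noise state,}\\(x-1/2)^2+(1+x/4)^2&\text{in a signal state.}\end{cases}$$
Both minima lie in $[1,5/4]$, so (i) holds. On $[0,\alpha]$ the first function has slope at least $1/2$, and the second has slope at most $-1/4$.

Give the noise state prior probability $1/2$, and spread the rest uniformly over all $2^r$ signal patterns. Then $y$ is independent of whether the state is noise or signal. Hence, with probability at least $1/2$, the chosen $x$ is at least $\alpha/2$ away from the optimal endpoint. On that event $L(\hat w)-\xi\ge r\alpha/8=\sqrt{Br}/72$. ∎

### A.3 Proofs of Proposition 1 and the Corollaries

**Proof of Proposition 1.** Let $S$ be as in Lemma 2 and put $\zeta_t=\omega_t-1$. The $\zeta_t$ are independent and centered, with variance $q/(1-q)\le2q$.

In each case we find numbers $c_t$ with $|f_t^{S\cup\{t\}}-f_t^S|\le c_t\omega_t$. Since $\mathbb E_S\omega_t^2\le2$, inequality (A1) then becomes
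$$\mathbb E(\Delta_k\mid y)\le2\,\mathbb E_S\|f^S-f\|^2+4\sum_tc_t^2.$$
So it suffices to identify $c_t$ and to bound $\mathbb E_S\|f^S-f\|^2$.

(a) Here $c_t=|P_{tt}y_t|$. By independence of the $\zeta_t$, we have $\mathbb E_S\|f^S-f\|^2\le2q\sum_{s,t}P_{st}^2y_t^2$.

(b) Put $G=X^\top X+\lambda_0I$, and let $\delta=\hat\beta(y')-\hat\beta(y'')$ for two response vectors $y',y''$. Adding the two optimality inequalities gives
$$\|X\delta\|^2\le\delta^\top G\delta\le(y'-y'')^\top X\delta.\tag{A6}$$
The rows of $X$ lie in the range of $G$, so $(X\delta)_t^2\le H_{tt}\,\delta^\top G\delta$. If $y'$ and $y''$ differ only in coordinate $t$, it follows that
$$|f_t(y')-f_t(y'')|\le H_{tt}|y_t'-y_t''|.\tag{A7}$$
Thus $c_t=H_{tt}|y_t|$.

Let $f^{S,t}$ be the masked fit with $\omega_t$ reset to one. Neither $f^{S,t}$ nor $f$ depends on $\zeta_t$. By (A6) and (A7),
$$\mathbb E_S\|f^S-f\|^2\le\sum_t\mathbb E_S\,\zeta_ty_t(f_t^S-f_t)=\sum_t\mathbb E_S\,\zeta_ty_t(f_t^S-f_t^{S,t})\le2q\sum_tH_{tt}y_t^2.$$

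(c) Put $V_t(g)=V(y_t-g(X_t))$, which is convex and 1-Lipschitz on $\mathcal H$. Let $g^\omega$ be the solution with nonnegative loss weights $\omega$. Strong convexity gives
$$2\lambda\|g^\omega-g^{\omega'}\|_{\mathcal H}^2\le\sum_t(\omega_t-\omega_t')\{V_t(g^{\omega'})-V_t(g^\omega)\}.\tag{A8}$$
So changing one weight by $x$ moves the solution by at most $|x|/(2\lambda)$, and $c_t=1/(2\lambda)$.

Now take $\omega'=\mathbf 1$ in (A8). As in (b), the expectation of the $t$-th term is unchanged if $g^{\mathbf 1}$ is replaced by the solution with $\omega_t$ reset to one. That expectation is therefore at most $\mathbb E_S\zeta_t^2/(2\lambda)\le q/\lambda$. Hence
$$\mathbb E_S\|f^S-f\|^2\le T\,\mathbb E_S\|g^\omega-g^{\mathbf 1}\|_{\mathcal H}^2\le qT^2/(2\lambda^2).$$

(d) Given $S$, observation $t$ is sampled with probability $\theta\omega_t$, so $c_t=b\theta$.

Let $I_t$ indicate that $t$ is sampled in the refit. Unconditionally, the $I_t$ are independent Bernoulli$(\theta)$ variables, so $\mathbb E_Sf^S=f$. Put $\phi_t=(I_t-\theta)/\sqrt{\theta(1-\theta)}$. The variables $\mathbb E(\phi_t\mid S)=\zeta_t\sqrt{\theta/(1-\theta)}$ are independent and centered, with a common variance $\tau\le\min(1,4\theta q)$.

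Average a base prediction over any internal randomization, and expand it in the orthonormal products of the $\phi_t$ as $\sum_F\alpha_F\prod_{t\in F}\phi_t$. Its variance is $\sum_{F\ne\emptyset}\alpha_F^2\le b^2/4$. Its conditional mean given $S$ has variance $\sum_{F\ne\emptyset}\tau^{|F|}\alpha_F^2\le\theta qb^2$. Summing over the $T$ predictions gives $\mathbb E_S\|f^S-f\|^2\le qb^2\theta T$. ∎

**Proof of Corollary 5.** Put $s=1+\|y\|^2/T$, so that $\mathbb Es=O(1)$. By Proposition 1, for a constant $c$, every candidate has the profile
$$D=cs\,(d+T^2/\lambda^2),\qquad B=cs\,(d^2/T+T/\lambda^2).$$
By convexity this is a profile at every $w$. Using it at $w^*$ gives Condition 2. Using it at a minimizer $w^\circ$ of $L$ gives Condition 3. ∎

**Proof of Corollary 6.** The combination $f(w^*)$ is the linear smoother $P(w^*)y$, and its refit is the masked refit of that smoother. The assumptions give $\mathbb Ey_t^2\le c\sigma_t^2$ for a constant $c$. By Proposition 1(a),
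$$\mathbb ED(w^*)\le4c\sum_{s,t}\sigma_t^2P_{st}(w^*)^2\le4c\,\xi,\qquad \mathbb EB(w^*)\le4c\bar\sigma^2\sum_tP_{tt}(w^*)^2.$$
Since $M=o(\xi)$ implies $\sqrt{M\xi}=o(\xi)$, part (a) follows.

For (b), take $w^\circ=w^*$. Lemma 3 gives $L^\circ/\xi\to_p1$ and $L(w^*)/L^\circ\to_p1$. The display above gives $D(w^*)=O_p(\xi)$ and $B(w^*)=O_p(1)$. With $x=\xi/M\to\infty$, the last ratio in Condition 3 is $O_p(x^{-1/2}\log^2x)$, which tends to zero in probability. ∎
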